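\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Online regularized learning without mixing]{Online Regularized Learning in RKHS without Mixing: Minimax Optimal Forecasts for All Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stationary sequence, Last iterate, Minimax rate, Copula, Reproducing kernel Hilbert spaces}
\subjclass[2020]{62L20, 62M20, 68T05, 68Q32, 60G10}

\begin{document}

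\begin{abstract}
We prove an oracle inequality for the last iterate of the online regularized learning algorithm in a reproducing kernel Hilbert space. It bounds the expected loss on the next observation and holds for every strictly stationary sequence with square-integrable outputs. No mixing, ergodicity, Markov property or martingale structure of the noise is assumed. Under a source condition of order $\nu$, the algorithm forecasts $m$ steps ahead with excess risk $\mathcal{O}((m/t)^{\min\{2\nu/(2\nu+1),\,1/2\}})$, and we show that this is the minimax rate over stationary sequences. Thus, for one-step forecasts, arbitrary dependence leaves the capacity-independent rate of i.i.d.\ samples unchanged exactly when $\nu\le1/2$. The regularization is essential: without it, the worst-case excess risk does not tend to zero.
\end{abstract}
\maketitle

\section{Introduction}
Let $\HK$ be a reproducing kernel Hilbert space (RKHS) and let $z_t=(x_t,y_t)$, $t\in\mathbb{N}$, be observations with a common distribution $\rho$. The \textit{online regularized learning algorithm} is the recursion
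\begin{equation}\label{eq:alg}
f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big),\qquad f_1\in\HK,
\end{equation}
with step sizes $\gamma_t$ and regularization parameters $\lambda_t$. Its target is the regression function $f_\rho(x)=\int y\,d\rho(y\mid x)$, the minimizer of $\cE(f)=\int(f(x)-y)^2\,d\rho$.

Roy and Saminger-Platz~\cite{RS} studied Eq.~\eqref{eq:alg}, with constant $\lambda_t$, along stationary $\phi$- and $\beta$-mixing Markov chains, in response to a question of Ying and Zhou~\cite{YZ}. For $\gamma_t\asymp t^{-\theta}$ with $\frac12<\theta<1$ and mixing coefficients at most $Dr^t$, their bound on the squared sample error is the i.i.d.\ bound multiplied by $1+4Dr/(1-r)$. This factor is unbounded over mixing chains, and it is rarely known for a given data stream. Our goal is to determine what the algorithm guarantees when nothing is assumed about the dependence.

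We measure the error of $f_t$ on the observation that it is asked to predict,
\[
\Delta_t=\E(f_t(x_t)-y_t)^2-\cE(f_\rho).
\]
For independent samples this is the usual error $\E\|f_t-f_\rho\|_\rho^2$. Our main finding is that for polynomially decaying $\gamma_t$ and $\lambda_t$, with $t\gamma_t\lambda_t$ above an absolute constant, \emph{every} strictly stationary sequence with $\E y_1^2<\infty$ satisfies
\[
\E(f_t(x_t)-y_t)^2\le\inf_{f\in\HK}\Big\{(1+4C_K^2\gamma_t)\,\cE(f)+2\lambda_t\|f\|_K^2\Big\}+\cE_{\mathrm{init}}(t),\qquad t\ge t_0 .
\]
Here $C_K^2=\sup_xK(x,x)$. Neither $t_0$ nor the rapidly decaying term $\cE_{\mathrm{init}}(t)$ depends on how the observations are linked in time. The inputs and the noise may both have arbitrarily long memory.

Under a source condition of order $\nu\le1/2$ this gives $\Delta_t\le Ct^{-2\nu/(2\nu+1)}$, which is the optimal capacity-independent rate for i.i.d.\ samples, with no logarithmic loss. For $\nu>1/2$ it gives $t^{-1/2}$, and we prove that no forecaster does better over stationary sequences, although faster rates are available for independent ones. Hence the last iterate of Eq.~\eqref{eq:alg} is minimax optimal for every $\nu>0$. The same holds at every forecast horizon. We also show that the conclusion fails for $\lambda_t=0$, even in dimension one. For independent samples, explicit regularization and the implicit regularization of a single pass give essentially the same rates. Under dependence they do not.

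The i.i.d.\ theory of Eq.~\eqref{eq:alg} is due to Smale and Yao~\cite{SY} for fixed $\lambda$, to Tarr\`es and Yao~\cite{TY} for decaying $\lambda_t$, and to Ying and Pontil~\cite{YP} for $\lambda=0$. For dependent samples, Smale and Zhou~\cite{SZ} assumed exponential convergence of the marginals, and Agarwal and Duchi~\cite{AD} and Roy and Saminger-Platz~\cite{RS,RS2} assumed $\beta$- or $\phi$-mixing. Bresler \emph{et al.}~\cite{BJNNW} showed that the mixing time must enter any bound on the population risk of least squares. Chen, Li and Zhang~\cite{CLZ} proved consistency under martingale difference noise and persistence of excitation. More recently, Shen, Zhang and Zhou~\cite{SZZ} analyzed stochastic gradient descent for finite-dimensional regression with dependent data, and Kachaiev \emph{et al.}~\cite{KBVR} obtained rates for kernel ridge regression along chains that contract in a kernel-induced geometry.

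Guarantees that ignore the dependence are known from the theory of individual sequences. Regret bounds, such as those of Cesa-Bianchi, Long and Warmuth~\cite{CLW}, control the loss \emph{averaged over time}. For a stationary sequence one can turn them into a bound at a given time by averaging the forecasts of $t$ copies of an algorithm, one started at each past instant; see, e.g., Han, Jana and Wu~\cite{HJW}. That device changes the algorithm and gives no information on the iterate itself. Indeed, the unregularized algorithm has small regret, and its last iterate fails. For constant parameters in the steady state, the loss can be read off from the energy balance used in adaptive filtering~\cite{Sayed}. To our knowledge, no last-iterate rate that is uniform over stationary sequences was known for Eq.~\eqref{eq:alg} with decaying step sizes.

The paper is arranged as follows. Section~\ref{sec:prelim} introduces the forecast risk, and Section~\ref{sec:main} states the main results, Theorems~\ref{thm:oracle} and~\ref{thm:minimax}. Section~\ref{sec:hilbert} proves a general theorem for quadratic losses in Hilbert spaces, and Section~\ref{sec:proofs} contains the proofs of the main results. Section~\ref{sec:beta} returns to $\beta$-mixing sequences, and Section~\ref{sec:convex} treats smooth convex losses. Section~\ref{sec:example} discusses copula-based chains and shows that regularization cannot be dropped.

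\section{Stationary sequences and the forecast risk}\label{sec:prelim}
Let $X$ be a standard Borel space and $Z=X\times\mathbb{R}$. Throughout, $(z_t)$ is a strictly stationary sequence in $Z$, which we extend to $t\in\mathbb{Z}$. We write $\rho$ for the law of $z_1$, $\mu$ for the law of $x_1$, and $\|\cdot\|_\rho$ for the norm of $L^2(\mu)$. The kernel $K$ is bounded and measurable, $\HK$ is separable, and $f_1$ is deterministic. The integral operator on $L^2(\mu)$ is $T_{K,\mu}f=\int K(\cdot,x)f(x)\,d\mu(x)$.

\begin{definition}
A \textbf{forecaster} at time $t$ is a function $\hat f_t:X\to\mathbb{R}$ that depends measurably on $z_1,\dots,z_{t-1}$. Its \textbf{excess forecast risk} at horizon $m\ge1$ is
\[
\Delta_{t,m}(\hat f_t)=\E\big(\hat f_t(x_{t+m-1})-y_{t+m-1}\big)^2-\cE(f_\rho).
\]
\end{definition}

Thus $\Delta_t=\Delta_{t,1}(f_t)$. If $\E[y_{t+m-1}\mid x_{t+m-1},z_1,\dots,z_{t-1}]=f_\rho(x_{t+m-1})$, then
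\begin{equation}\label{eq:mds}
\Delta_{t,m}(\hat f_t)=\E\big(\hat f_t(x_{t+m-1})-f_\rho(x_{t+m-1})\big)^2 .
\end{equation}
In general the excess risk may be negative, because the past may help to predict the noise.

\begin{definition}
For $\nu,R,M>0$, let $\mathcal{S}(\nu,R,M)$ be the class of all strictly stationary sequences with $|y_t|\le M$ that satisfy the \textbf{source condition} $f_\rho=T_{K,\mu}^\nu g$ with $\|g\|_\rho\le R$.
\end{definition}

One cannot ask for a rate in $\|\cdot\|_\rho$ that is uniform over this class, since a stationary trajectory may be constant and never reveal most of $\mu$.

\section{The online regularized algorithm for a strictly stationary sequence}\label{sec:main}
\begin{definition}\label{def:adm}
A deterministic non-negative schedule $(\gamma_t,\lambda_t)$ is \textbf{$\eta$-admissible from $t_0$} if there are $a,b>0$ and $\theta,\vartheta\ge0$ with $\theta+\vartheta\le1$ such that $\gamma_t=at^{-\theta}$ and $\lambda_t=bt^{-\vartheta}$ for $t\ge t_0$, and
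\[
t_0\gamma_{t_0}\lambda_{t_0}\ge1000,\qquad\gamma_{t_0}(\eta+\lambda_{t_0})\le\tfrac18 .
\]
\end{definition}

If $\theta>0$, such a $t_0$ exists whenever $\theta+\vartheta<1$, and also when $\theta+\vartheta=1$ and $ab\ge1000$. The first case contains the schedules of \cite{RS,SY} with $\theta<1$. The second has the exponents used in \cite{TY}. We have not optimized the numerical constants.

\begin{theorem}\label{thm:oracle}
Let $(z_t)$ be strictly stationary with $\E y_1^2<\infty$, and let the schedule be $C_K^2$-admissible from $t_0$. Then for every $t\ge t_0$ and every $f\in\HK$, the iterate of Eq.~\eqref{eq:alg} satisfies
\[
\E(f_t(x_t)-y_t)^2\le(1+4C_K^2\gamma_t)\,\cE(f)+2\lambda_t\|f\|_K^2+\cE_{\mathrm{init}}(t),
\]
where
\[
\cE_{\mathrm{init}}(t)=C_0\big(\|f_1\|_K^2+\E y_1^2\big)\exp\Big(-\frac14\sum_{s=t_0}^{t-1}\gamma_s\lambda_s\Big)
\]
and $C_0$ depends only on $C_K$ and the schedule.
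\end{theorem}

The exponential factor is at most $(t_0/t)^{250}$. For fixed $\lambda$, the natural benchmark is the minimizer $f_{\lambda,\mu}$ of $\cE(f)+\lambda\|f\|_K^2$.

\begin{proposition}\label{prop:fixed}
Under the assumptions of Theorem~\ref{thm:oracle}, with $\lambda_t=\lambda$ for all $t$,
\[
\E\big[(f_t(x_t)-y_t)^2+\lambda\|f_t\|_K^2\big]\le\cE(f_{\lambda,\mu})+\lambda\|f_{\lambda,\mu}\|_K^2+4C_K^2\,\E y_1^2\,\gamma_t+\cE_{\mathrm{init}}(t).
\]
\end{proposition}

So the algorithm of \cite{RS} with $\theta<1$ approaches the optimal regularized loss from above at least at the i.i.d.\ rate $t^{-\theta}$, with no mixing factor. We next identify the minimax rate for forecasting relative to $f_\rho$.

\begin{theorem}\label{thm:minimax}
Let $\nu,R,M>0$, and put $\bar\nu=\min\{\nu,\frac12\}$ and $\theta=\frac{2\bar\nu}{2\bar\nu+1}$.
\begin{enumerate}
\item[(i)] Let $C_K\le1$, $m\ge1$, $f_1=0$ and $t_0=16000$. Take $\gamma_t=0$ for $t<t_0$, and
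\[
\gamma_t=\frac1{16m}\Big(\frac mt\Big)^\theta,\qquad\lambda_t=\frac{1000}{t\gamma_t}\qquad\text{for }t\ge t_0 .
\]
There is an absolute constant $C$ such that, for all $t\ge m$,
\[
\sup_{\mathcal{S}(\nu,R,M)}\Delta_{t,m}(f_t)\le C(M^2+R^2)\Big(\frac mt\Big)^\theta .
\]
\item[(ii)] Let $K$ be the linear kernel on the unit ball of $\ell^2$. There is $c=c(\nu,R,M)>0$ such that, for all $t\ge m\ge1$ and every forecaster $\hat f_t$,
\[
\sup_{\mathcal{S}(\nu,R,M)}\Delta_{t,m}(\hat f_t)\ge c\Big(\frac mt\Big)^\theta .
\]
The supremum may be restricted to exponentially $\phi$-mixing sequences and, for $m=1$, to exponentially $\phi$-mixing Markov chains.
\end{enumerate}
\end{theorem}

The proofs are given in Section~\ref{sec:proofs}.

\begin{remark}
Every kernel with $C_K\le1$ reduces to the kernel in (ii) through the map $x\mapsto K_x$. Theorem~\ref{thm:minimax} therefore gives the capacity-independent minimax rate. It does not exclude faster rates for other algorithms when the eigenvalues of $T_{K,\mu}$ decay quickly.
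\end{remark}

\begin{remark}
For i.i.d.\ samples and $\frac12<\nu\le1$, Eq.~\eqref{eq:alg} attains the squared error $t^{-2\nu/(2\nu+1)}$ \cite{TY}. By (ii), this gain over $t^{-1/2}$ is lost under dependence, whatever the algorithm. The reason is that a source condition with $\nu>\frac12$ may hold only because of a part of $\mu$ that the trajectory has not yet visited.
\end{remark}

\section{Gradient descent along a stationary sequence in Hilbert spaces}\label{sec:hilbert}
Let $W$ be a separable real Hilbert space. For losses $V_z:W\to\mathbb{R}$ and a deterministic $w_1\in W$, consider
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\gamma_t\big(\nabla V_{z_t}(w_t)+\lambda_tw_t\big),
\end{equation}
and write $V(u)=\E V_{z_1}(u)$.

\begin{assumption}\label{A1}
The losses are $V_z(w)=\frac12\ip{A(z)w}{w}+\ip{B(z)}{w}+C(z)$ with measurable coefficients. The operators $A(z)$ are self-adjoint with $0\le A(z)\le\eta I$, and $\E\|B(z_1)\|^2+\E|C(z_1)|<\infty$.
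\end{assumption}

We assume neither strong convexity nor the existence of a minimizer.

\begin{theorem}\label{thm:hilbert}
Let $(z_t)$ be strictly stationary, let Assumption~\ref{A1} hold, and let the schedule be $\eta$-admissible from $t_0$. Put $J=\E\|w_{t_0}\|^2+\E\|w_{t_0+1}\|^2$. Then for all $t\ge t_0$ and $u\in W$,
\begin{multline*}
\E V_{z_t}(w_t)+\frac{\lambda_t}2\E\|w_t\|^2\le V(u)+\lambda_t\|u\|^2+2\gamma_t\E\|\nabla V_{z_1}(u)\|^2\\
+\frac{18J}{\gamma_{t_0}^2\lambda_{t_0}}\exp\Big(-\frac14\sum_{s=t_0}^{t-1}\gamma_s\lambda_s\Big).
\end{multline*}
\end{theorem}

The usual one-step inequality bounds the loss at time $t$ in terms of the decrement $\E\|w_t-u\|^2-\E\|w_{t+1}-u\|^2$. A regret analysis sums these decrements. We bound a single one, by viewing $w_{t+1}$ as the output of a run that started one observation earlier. The difference between the two runs is controlled by the energy of a third run whose parameters are frozen. This energy may be large, but it also appears with the favourable sign in the one-step inequality, and the two contributions cancel.

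\subsection{Reduction to a deterministic recursion}\label{sec:lift}
Let $\mathbb{H}$ be the Hilbert space of square-integrable $W$-valued functions of the trajectory $(z_j)_{j\in\mathbb{Z}}$. By stationarity, the shift
\[
(Uh)\big((z_j)_j\big)=h\big((z_{j-1})_j\big)
\]
is a linear isometry of $\mathbb{H}$. It fixes every constant $u\in W$. Put $F(h)=\E V_{z_0}(h)$, so that $\nabla F(h)=\nabla V_{z_0}(h)$.

Let $h_t\in\mathbb{H}$ be the output of the first $t-1$ steps of Eq.~\eqref{eq:sgd} when they are fed with $z_{1-t},\dots,z_{-1}$. Feeding $z_0$ next and then shifting gives the output for $z_{-t},\dots,z_{-1}$. Hence
\begin{equation}\label{eq:lift}
h_{t+1}=U\big(h_t-\gamma_t(\nabla F(h_t)+\lambda_th_t)\big).
\end{equation}
Moreover $F(h_t)=\E V_{z_t}(w_t)$, $\|h_t\|_{\mathbb{H}}^2=\E\|w_t\|^2$ and $F(u)=V(u)$. This is our only use of stationarity.

In the rest of this section, norms and inner products are those of $\mathbb{H}$. We denote by $A$ the operator $h\mapsto A(z_0)h$, so that $0\le A\le\eta I$. Fix $u\in W$, and put $\xi=\nabla F(u)$ and $e_s=h_s-u$. Then Eq.~\eqref{eq:lift} reads
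\[
e_{s+1}=\Psi_{\gamma_s,\lambda_s}(e_s),\qquad\text{where}\quad\Psi_{g,l}(x)=U\big(x-g((A+l)x+\xi+lu)\big).
\]

\subsection{Comparison of two schedules}
Rescaling one run by the ratio of the step sizes removes the noise $\xi$ from the difference of two runs.

\begin{lemma}\label{lem:compare}
Let $g,g',l,l'>0$ with $G=g(A+l)\le I$, and let $q=g/g'$. For $x,y\in\mathbb{H}$ and $p\in\mathbb{R}$, put $D=x-py$ and $D^+=\Psi_{g,l}(x)-q\Psi_{g',l'}(y)$. Then
\[
\|D^+\|^2\le\|D\|^2-\ip{GD}{D}+2\chi^2\big(\ip{Gy}{y}+gl\|u\|^2\big),
\]
where $\chi=|1-p|+|p-q|/(gl)+|1-l'/l|$.
\end{lemma}

\begin{proof}
Since $qg'=g$, the terms containing $\xi$ cancel, and
\[
D^+=U\big(x-qy-G(x-y)+g(l'-l)(y+u)\big)=U\big((I-G)D+Gc\big),
\]
with $c=(1-p)y+G^{-1}\big((p-q)y+g(l'-l)(y+u)\big)$. We have the identity
\[
\|(I-G)D+Gc\|^2=\ip{(I-G)D}{D}+\ip{Gc}{c}-\ip{G(I-G)(D-c)}{D-c},
\]
and $G(I-G)\ge0$. Write $|v|=\ip{Gv}{v}^{1/2}$. From $G\ge glI$ we get $|G^{-1}v|\le\|v\|/\sqrt{gl}$ and $\|y\|\le|y|/\sqrt{gl}$. Therefore $|c|\le\chi(|y|+\sqrt{gl}\,\|u\|)$, and the claim follows.
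\end{proof}

\subsection{Proof of Theorem \ref{thm:hilbert}}
\begin{proof}
Fix $t\ge t_0$. For $t_0\le s\le t$ put
\[
\kappa_s=\gamma_s\lambda_s,\qquad G_s=\gamma_s(A+\lambda_s),\qquad|v|_s^2=\ip{G_sv}{v},
\]
\[
r_s=\frac ts,\qquad L_s=\sum_{j=s}^{t-1}\kappa_j,\qquad\omega_s=\prod_{j=s}^{t-1}\Big(1-\frac{\kappa_j}2\Big),\qquad v_s=\omega_sr_s^2 .
\]
Admissibility gives $\kappa_sI\le G_s\le\frac18I$ and $\kappa_s\ge1000/s$, and hence $t_0\ge8000$. It follows that $r_s\le e^{L_s/1000}$, $\omega_s\le e^{-L_s/2}$ and $\omega_{s+1}\le\frac{16}{15}\omega_s$. Since $L_s-L_{s+1}=\kappa_s$, we obtain
\begin{equation}\label{eq:weights}
\omega_sr_s^4\le e^{-L_s/4},\qquad\sum_s\kappa_s\omega_{s+1}r_s^4\le\frac{16}{15}\int_0^\infty e^{-x/4}\,dx\le5 .
\end{equation}
Here and below, sums run over $t_0\le s\le t-1$.

The map $\Psi_{\gamma_t,\lambda_t}$ is a contraction with constant $1-\kappa_t$. Let $\bar e$ be its fixed point, and put
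\[
\Phi=\kappa_t^{-1}|\bar e|_t^2+\|u\|^2\ \ge\ \|\bar e\|^2+\|u\|^2 .
\]
Since $G_s/\kappa_s=I+A/\lambda_s\le G_t/\kappa_t$, we have
\begin{equation}\label{eq:Phi}
|\bar e|_s^2+\kappa_s\|u\|^2\le\kappa_s\Phi,\qquad t_0\le s\le t .
\end{equation}

\emph{Step 1: comparison with the frozen run.} Let $p_s=(t/(s-1))^\theta$ and $D_s=e_s-p_s\bar e$. Apply Lemma~\ref{lem:compare} with $x=e_s$, $y=\bar e$, $(g,l)=(\gamma_s,\lambda_s)$, $(g',l')=(\gamma_t,\lambda_t)$ and $p=p_s$. Then $q=p_{s+1}$ and $D^+=D_{s+1}$. We have
\[
1\le p_s\le2r_s,\qquad0\le p_s-p_{s+1}\le\frac{r_s}{s-1}\le r_s\kappa_s,\qquad\Big|1-\frac{\lambda_t}{\lambda_s}\Big|\le1,
\]
so $\chi\le3r_s$. Together with Eq.~\eqref{eq:Phi}, this gives
\[
\|D_{s+1}\|^2+\tfrac12|D_s|_s^2\le\Big(1-\frac{\kappa_s}2\Big)\|D_s\|^2+18r_s^2\kappa_s\Phi .
\]
Multiply by $v_{s+1}$ and sum, using $(1-\kappa_s/2)v_{s+1}\le v_s$ and $v_t=1$. The initial vector $D_{t_0}=h_{t_0}-u-p_{t_0}\bar e$ satisfies $\|D_{t_0}\|^2\le3J+12r_{t_0}^2\Phi$. Hence, by Eq.~\eqref{eq:weights},
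\[
\|D_t\|^2+\frac12\sum_sv_{s+1}|D_s|_s^2\le Q:=102\,\Phi+3v_{t_0}J .
\]
Since $e_s=D_s+p_s\bar e$, Eqs.~\eqref{eq:weights} and~\eqref{eq:Phi} now yield
\begin{equation}\label{eq:past}
\begin{gathered}
\|e_t\|^2\le2Q+8\Phi\le3Q,\\
\sum_sv_{s+1}\big(|e_s|_s^2+\kappa_s\|u\|^2\big)\le4Q+40\Phi\le5Q .
\end{gathered}
\end{equation}

\emph{Step 2: comparison with the run started one step earlier.} Let $p'_s=((s-1)/s)^\theta$ and $D'_s=e_{s+1}-p'_se_s$. Apply Lemma~\ref{lem:compare} with $x=e_{s+1}$, $y=e_s$, $(g,l)=(\gamma_{s+1},\lambda_{s+1})$, $(g',l')=(\gamma_s,\lambda_s)$ and $p=p'_s$. Then $q=p'_{s+1}$ and $D^+=D'_{s+1}$. Now
\[
0\le1-p'_s\le\frac1s,\qquad0\le p'_{s+1}-p'_s\le\frac1{s^2-1}\le\frac{\kappa_{s+1}}s,\qquad0\le\frac{\lambda_s}{\lambda_{s+1}}-1\le\frac1s,
\]
so $\chi\le3/s$ and $2\chi^2\le19/(s+1)^2$. Since $\frac12\kappa_sI\le G_{s+1}\le G_s$, we get
\[
\|D'_{s+1}\|^2\le\Big(1-\frac{\kappa_s}2\Big)\|D'_s\|^2+\frac{19r_{s+1}^2}{t^2}\big(|e_s|_s^2+\kappa_s\|u\|^2\big).
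\]
The initial vector is $D'_{t_0}=h_{t_0+1}-p'_{t_0}h_{t_0}-(1-p'_{t_0})u$, and so
\[
\omega_{t_0}\|D'_{t_0}\|^2\le3\omega_{t_0}J+\frac{3v_{t_0}\|u\|^2}{t^2}\le3\omega_{t_0}J+\frac Q{t^2}.
\]
Multiplying the recursion by $\omega_{s+1}$, summing and using Eq.~\eqref{eq:past}, we find $\|D'_t\|^2\le3\omega_{t_0}J+96Q/t^2$. Put $d=e_{t+1}-e_t=D'_t-(1-p'_t)e_t$. Then
\begin{equation}\label{eq:d}
\|d\|^2\le6\omega_{t_0}J+\frac{198\,Q}{t^2}\le\frac{\kappa_t^2\Phi}{40}+7\omega_{t_0}J .
\end{equation}
In the last step we used $198\cdot102\le25000$, $1/t\le\kappa_t/1000$ and $v_{t_0}/t^2=\omega_{t_0}/t_0^2$.

\emph{Step 3: the balance at time $t$.} We drop the index $t$ from $\gamma,\lambda,\kappa,G$ and $|\cdot|$. Put $\zeta=\xi+\lambda u$ and
\[
Y=F(h_t)+\frac\lambda2\|h_t\|^2-F(u)-\frac\lambda2\|u\|^2 .
\]
Since $F$ is quadratic, $2\gamma Y=2\gamma\ip{\zeta}{e_t}+|e_t|^2$. Expanding $\|e_{t+1}\|^2=\|e_t-Ge_t-\gamma\zeta\|^2$ gives
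\[
2\gamma Y+|e_t|^2=\|e_t\|^2-\|e_t+d\|^2+\|Ge_t+\gamma\zeta\|^2 .
\]
The last term is at most $\frac14|e_t|^2+2\gamma^2\|\zeta\|^2$. Also,
\[
\|e_t\|^2-\|e_t+d\|^2\le2\|e_t\|\|d\|\le\frac14|e_t|^2+\frac4\kappa\|d\|^2 .
\]
Consequently
\begin{equation}\label{eq:balance}
2\gamma Y+\frac14|e_t|^2\le2\gamma^2\|\zeta\|^2+\frac4\kappa\|d\|^2 .
\end{equation}

Next let $\delta=e_t-\bar e$. As $\bar e$ is the fixed point at time $t$, we have $\delta+d=U(I-G)\delta$. Hence
\[
|\delta|^2\le\|\delta\|^2-\|\delta+d\|^2\le2\|\delta\|\|d\|\le2|\delta|\,\|d\|/\sqrt\kappa ,
\]
so that $|\delta|^2\le4\|d\|^2/\kappa$. We insert $|e_t|^2\ge\frac12|\bar e|^2-|\delta|^2$ into Eq.~\eqref{eq:balance} and then use Eq.~\eqref{eq:d}:
\[
2\gamma Y+\frac{|\bar e|^2}8\le2\gamma^2\|\zeta\|^2+\frac5\kappa\|d\|^2\le2\gamma^2\|\zeta\|^2+\frac{|\bar e|^2+\kappa\|u\|^2}8+\frac{35\,\omega_{t_0}J}\kappa .
\]
The energy $|\bar e|^2$ cancels. Since $\gamma\|\zeta\|^2\le2\gamma\|\xi\|^2+\frac14\lambda\|u\|^2$, we are left with
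\[
Y\le2\gamma\|\xi\|^2+\frac5{16}\lambda\|u\|^2+\frac{18\,\omega_{t_0}J}{\gamma\kappa}.
\]
Finally, $1/(\gamma\kappa)\le r_{t_0}^2/(\gamma_{t_0}^2\lambda_{t_0})$, and $\omega_{t_0}r_{t_0}^2\le e^{-L_{t_0}/4}$ by Eq.~\eqref{eq:weights}.
\end{proof}

\section{Proofs of Theorems \ref{thm:oracle} and \ref{thm:minimax}}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Take $W=\HK$ and $V_z(f)=\frac12(f(x)-y)^2$. Then $A(z)f=f(x)K_x$ and $B(z)=-yK_x$, so Assumption~\ref{A1} holds with $\eta=C_K^2$. Moreover $\E\|\nabla V_{z_1}(f)\|_K^2\le C_K^2\cE(f)$. Iterating
\[
\|f_{s+1}\|_K\le\big(1+\gamma_s(C_K^2+\lambda_s)\big)\|f_s\|_K+\gamma_sC_K|y_s|,\qquad s\le t_0,
\]
bounds $J$ by $\|f_1\|_K^2+\E y_1^2$ times a constant that depends only on $C_K$ and the schedule. The claim follows from Theorem~\ref{thm:hilbert} with $u=f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
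Write $f_\lambda=f_{\lambda,\mu}$. The sequence $w_t=f_t-f_\lambda$ satisfies Eq.~\eqref{eq:sgd} for
\[
V_z(w)=\tfrac12\big((f_\lambda+w)(x)-y\big)^2+\lambda\ip{f_\lambda}{w}_K+\tfrac\lambda2\|f_\lambda\|_K^2 ,
\]
and $2V_{z_t}(w_t)+\lambda\|w_t\|_K^2=(f_t(x_t)-y_t)^2+\lambda\|f_t\|_K^2$. By the optimality of $f_\lambda$, the vector $\nabla V_z(0)$ is $(f_\lambda(x)-y)K_x$ minus its mean, and $\cE(f_\lambda)+\lambda\|f_\lambda\|_K^2\le\E y_1^2$. Hence $\E\|\nabla V_{z_1}(0)\|_K^2\le C_K^2\E y_1^2$, and $J$ is bounded as before. Apply Theorem~\ref{thm:hilbert} with $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(i)]
Below, $C$ denotes absolute constants. For $t<t_0$ we have $f_t=0$ and $\Delta_{t,m}(f_t)\le M^2$, so let $t\ge t_0$.

The schedule is $1$-admissible from $t_0$, with $\lambda_{t_0}\ge1$ and $J\le\gamma_{t_0}^2M^2$. The last term in Theorem~\ref{thm:hilbert} is therefore at most $18M^2t_0/t$. The standard formula for the regularization error (see \cite{CZ}) gives, for every $\lambda>0$,
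\begin{align*}
\|f_{\lambda,\mu}-f_\rho\|_\rho^2+\lambda\|f_{\lambda,\mu}\|_K^2&=\lambda\ip{(T_{K,\mu}+\lambda)^{-1}f_\rho}{f_\rho}_\rho\\
&\le R^2\sup_{0\le\tau\le1}\frac{\lambda\tau^{2\nu}}{\tau+\lambda}\le R^2\lambda^{2\bar\nu}.
\end{align*}
We have $\lambda_s=16000(m/s)^{1-\theta}$ and $2\bar\nu(1-\theta)=\theta$. Put $a_s^2=\E(f_s(x_s)-y_s)^2$. Theorem~\ref{thm:hilbert}, applied with $u=f_{\lambda_s,\mu}$ and with $u=0$, gives for all $s\ge t$
\[
a_s^2\le\cE(f_\rho)+C(M^2+R^2)(m/t)^\theta\qquad\text{and}\qquad a_s\le CM .
\]

From $\|f_{s+1}\|_K\le(1-\gamma_s\lambda_s)\|f_s\|_K+\gamma_sM$ we get $\lambda_s\|f_s\|_K\le M$ for $s\ge t_0$, by induction. With $n=t+m-1$, it follows that
\[
\big(\E\|f_n-f_t\|_K^2\big)^{1/2}\le\sum_{s=t}^{n-1}\gamma_s(a_s+M)\le CMm\gamma_t\le CM(m/t)^\theta .
\]
Hence $(\E(f_t(x_n)-y_n)^2)^{1/2}\le a_n+CM(m/t)^\theta$. Squaring completes the proof.
\end{proof}

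\begin{proof}[Proof of Theorem \ref{thm:minimax}(ii)]
We use the hypercube method of Assouad (see \cite{Tsy}) for a process with two regimes. Put
\[
n=\frac tm,\qquad N=\lceil n^{1/(2\bar\nu+1)}\rceil+1,\qquad c_1=\min\Big\{\frac M5,\frac R{2^\nu}\Big\},\qquad\varepsilon=c_1N^{-\bar\nu}.
\]
Let $\alpha=0$ if $\nu\le\frac12$, and $\alpha=1$ otherwise. Let $(\mathbf e_i)$ be the standard basis of $\ell^2$. For $\sigma\in\{-1,1\}^N$ put $v=N^{-1/2}\sum_{i=1}^N\sigma_i\mathbf e_i$.

Under $\rho_1$, the input is uniform on $\mathbf e_1,\dots,\mathbf e_N$, and given $x=\mathbf e_i$ the output takes the values $\pm M$ with mean $\varepsilon\sigma_i$. Let $\rho_2$ be the point mass at $(\alpha v,\alpha c_1)$, and let $\rho=(\rho_1+\rho_2)/2$. Then $f_\rho=\varepsilon\sqrt N\ip{v}{\cdot}$. This is an eigenfunction of $T_{K,\mu}$ with eigenvalue $\tau=\frac1{2N}+\frac{\alpha^2}2$, and $\|f_\rho\|_\rho^2=\varepsilon^2N\tau$. So the source condition holds with $g=\tau^{-\nu}f_\rho$, because in both cases
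\[
\|g\|_\rho^2=\varepsilon^2N\tau^{1-2\nu}\le2^{2\nu-1}c_1^2\le R^2 .
\]

Define a Markov chain $(z_s,j_s)$ with a counter $j_s\in\{1,\dots,m\}$. With probability $1/(2t)$, the next state is a \emph{restart}, drawn from the product of $\rho$ and the uniform law. Otherwise, if $j_s<m$, the counter increases by one and $z_s$ is kept. If $j_s=m$, the counter returns to $1$ and $z_{s+1}$ is drawn afresh from whichever of $\rho_1,\rho_2$ has $z_s$ in its support. The product law is invariant, and we start the chain from it. Because of the restarts, $\phi_k\le(1-\frac1{2t})^k$. For $m=1$ the counter is trivial and $(z_s)$ is itself a Markov chain.

No observation is kept for more than $m$ steps, so $z_{t+m-1}$ is drawn after time $t-1$. Thus Eq.~\eqref{eq:mds} holds, and we may bound its right-hand side from below by restricting to an event. With probability at least $1/(2e)$, the chain starts in the support of $\rho_1$ and has no restart up to time $t+m-1$. Condition on this event and on $j_1$. Then $z_1,\dots,z_{t-1}$ consist of at most $3n$ independent draws from $\rho_1$, and $x_{t+m-1}$ is uniform on $\mathbf e_1,\dots,\mathbf e_N$ and independent of them.

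For two sign vectors that differ only at $i$, the Kullback--Leibler divergence between the laws of these draws is at most
\[
\frac{3n}N\cdot\frac{4\varepsilon^2}{M^2}\le\frac{12c_1^2}{M^2}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence, for uniformly distributed $\sigma$, the event $\sigma_i\hat f_t(\mathbf e_i)\le0$ has conditional probability at least $\frac14$. On this event the squared error at $\mathbf e_i$ is at least $\varepsilon^2$. The average of $\Delta_{t,m}(\hat f_t)$ over $\sigma$ is therefore at least $\varepsilon^2/(8e)$. Since $N\le3n^{1/(2\bar\nu+1)}$, this is at least $c_1^2n^{-\theta}/(24e)$.
\end{proof}

\section{Strictly stationary $\beta$-mixing sequences}\label{sec:beta}
Mixing is needed only to pass from the forecast risk to the norm $\|\cdot\|_\rho$. Let $\beta_m$ be the total variation distance between the joint law of $(z_s)_{s\le0}$ and $(z_s)_{s\ge m}$ and the product of their laws. Recall that $\beta_m\le\phi_m$ \cite{Bradley}. Let $\pi_M$ denote truncation to $[-M,M]$. We use the usual comparison with a distant future observation, as in \cite{AD}.

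\begin{proposition}\label{prop:beta}
In the setting of Theorem~\ref{thm:minimax}(i), for all $t\ge m$,
\[
\E\|\pi_Mf_t-f_\rho\|_\rho^2\le C(M^2+R^2)(m/t)^\theta+4M^2\beta_m .
\]
\end{proposition}

\begin{proof}
The loss $(\pi_Mf_t(x_{t+m-1})-y_{t+m-1})^2$ takes values in $[0,4M^2]$ and does not exceed the loss of $f_t$. Replacing $z_{t+m-1}$ by an independent copy changes its expectation by at most $4M^2\beta_m$. Hence $\E\,\cE(\pi_Mf_t)-\cE(f_\rho)\le\Delta_{t,m}(f_t)+4M^2\beta_m$.
\end{proof}

Choosing $m$ according to $t$ gives $\mathcal{O}((\log t/t)^\theta)$ under exponential mixing. If $\beta_m=\mathcal{O}(m^{-k})$ for some $k>0$, it gives $\mathcal{O}(t^{-\theta k/(\theta+k)})$. These bounds concern $f_\rho$ itself and do not use the Markov property. We do not claim that they are optimal for a prescribed mixing rate.

\section{Learning rates for smooth convex losses}\label{sec:convex}
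The question in \cite{YZ} arose for classification losses. Lemma~\ref{lem:compare} needs a quadratic loss, but the reduction in Subsection~\ref{sec:lift} does not. For an essentially constant step size, Eq.~\eqref{eq:lift} becomes the iteration of Halpern~\cite{Halpern}, and the potential argument of Lieder~\cite{Lieder} and Diakonikolas~\cite{Dia} applies.

\begin{proposition}\label{prop:convex}
Let $(z_t)$ be strictly stationary. Let each $V_z$ be convex with an $\eta$-Lipschitz gradient, and let $\E|V_{z_1}(0)|+\E\|\nabla V_{z_1}(0)\|^2<\infty$. In Eq.~\eqref{eq:sgd} take $w_1=0$, $\gamma_t=\gamma t/(t+1)$ and $\lambda_t=1/(\gamma t)$, where $0<\gamma\le1/(2\eta)$. Then for all $t\ge1$ and $u\in W$,
\[
\E V_{z_t}(w_t)\le V(u)+\frac{\|u\|^2}{2\gamma t}+\gamma\,\E\|\nabla V_{z_1}(u)\|^2 .
\]
\end{proposition}

\begin{proof}
The map $Sh=U(h-\gamma\nabla F(h))$ is nonexpansive on $\mathbb{H}$, and $h_{t+1}=\frac t{t+1}Sh_t$. Put $g_t=h_t-Sh_t$ and $P_t=(t-1)\|g_t\|^2+2\ip{g_t}{h_t}$. Nonexpansiveness gives
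\[
2\ip{g_{t+1}-g_t}{h_{t+1}-h_t}\ge\|g_{t+1}-g_t\|^2 ,
\]
and the recursion gives
\[
h_{t+1}-h_t=-\frac{h_{t+1}}t-g_t=-\frac{h_t+tg_t}{t+1}.
\]
Pairing the first expression with $g_{t+1}$ and the second with $g_t$, we obtain $P_{t+1}/t\le P_t/(t+1)$. Since $P_1=0$, all $P_t$ are non-positive, and
\[
\|h_t-u\|^2-\|Sh_t-u\|^2=2\ip{g_t}{h_t-u}-\|g_t\|^2\le-t\|g_t\|^2-2\ip{g_t}{u}\le\frac{\|u\|^2}t .
\]
As $U$ is an isometry that fixes $u$, the left-hand side equals $2\gamma\ip{\nabla F(h_t)}{h_t-u}-\gamma^2\|\nabla F(h_t)\|^2$. By convexity and smoothness,
\[
\ip{\nabla F(h_t)}{h_t-u}\ge F(h_t)-F(u)+\frac1{2\eta}\|\nabla F(h_t)-\nabla F(u)\|^2 .
\]
It remains to use $\|\nabla F(h_t)\|^2\le2\|\nabla F(h_t)-\nabla F(u)\|^2+2\|\nabla F(u)\|^2$ and $\gamma\le1/(2\eta)$.
\end{proof}

With $\gamma\asymp t^{-1/2}$ this gives the rate $t^{-1/2}$ on every stationary sequence, for example for the logistic loss. Unlike in Theorem~\ref{thm:oracle}, the step size has to be tuned to the time $t$. For quadratic losses, $w_t$ is here the average of the unregularized runs started at times $1,\dots,t$, so that case also follows from the averaging device recalled in the introduction.

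\section{Example}\label{sec:example}
\subsection{Copula-based Markov chains}
The example in \cite{RS} has $y_t=f_\rho(x_t)$, where $(x_t)$ is a stationary Markov chain on $[0,1]$ generated by a copula. The density of the absolutely continuous part of the copula is assumed to be bounded away from zero, which gives exponential $\phi$-mixing \cite{LP}. Theorem~\ref{thm:oracle} applies to every copula, including singular ones. If $C_K\le1$ and $f_\rho\in\HK$, take $f_1=0$, $\gamma_t=0$ for $t<16000$, and $\gamma_t=1/16$, $\lambda_t=16000/t$ afterwards. Then
\[
\E(f_t(x_t)-f_\rho(x_t))^2\le C\|f_\rho\|_K^2/t ,
\]
with one absolute constant $C$ for all copulas.

\subsection{The role of regularization}
The unregularized algorithm admits no such uniform bound. It fails for noise-free outputs, and it fails in dimension one.

\begin{proposition}\label{prop:unreg}
In Eq.~\eqref{eq:alg}, let $f_1=0$ and $\lambda_s=0$ for all $s$.
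\begin{enumerate}
\item[(i)] Let $K$ be the linear kernel on the unit ball of $\ell^2$, and let $0<\gamma_s\le1$ with $\sum_s\gamma_s=\infty$. For every large $t$ there is a stationary, exponentially $\phi$-mixing Markov chain in $\bigcap_{\nu>0}\mathcal{S}(\nu,2^\nu M,M)$ with $y_s\equiv M$ and $\Delta_t\ge\gamma_1^2M^2/5$.
\item[(ii)] Let $K(x,x')=xx'$ on $[0,1]$. Let $t\ge2$, and let $\gamma_1\ge\dots\ge\gamma_{t-1}\ge0$ have sum $\Gamma\ge1/16$; these steps may depend on $t$. There is a stationary, exponentially $\phi$-mixing Markov chain with $|y_s|\le M$, $f_\rho=0$ and $\Delta_t\ge M^2/400$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts it suffices to find a stationary Markov chain for which the inequality is strict. Indeed, restarting it from $\rho$ with a small probability at each step preserves $\rho$, makes it exponentially $\phi$-mixing, and changes $\Delta_t$ by arbitrarily little.

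(i) Let $x_s$ run cyclically, from a uniform starting point, through the vectors $(\mathbf e_0+\mathbf e_j)/\sqrt2$, $1\le j\le t-1$. The function $f_\rho=M=\sqrt2M\ip{\mathbf e_0}{\cdot}$ is an eigenfunction of $T_{K,\mu}$ with eigenvalue at least $\frac12$, which gives the source conditions. Consider the vector $(f_\rho-f_s)/(\sqrt2M)$, which equals $\mathbf e_0$ for $s=1$. Each step $s<t$ meets a new index $j$ and multiplies the coefficient of $\mathbf e_0$ by $1-\gamma_s/2$. The first step creates the coefficient $-\gamma_1/2$ at its index, and this coefficient is untouched until $x_t=x_1$. Hence
\[
\Delta_t=M^2\Big(\prod_{s<t}\Big(1-\frac{\gamma_s}2\Big)-\frac{\gamma_1}2\Big)^2\longrightarrow\frac{\gamma_1^2M^2}4 .
\]

(ii) Let $x_s\equiv\sqrt\tau$ with $\tau=1/(16\Gamma)$. Let $y_s=M(2u_s-1)$, where $u_1$ is uniform on $[0,1)$ and $u_{s+1}=u_s+\frac3{4t}\bmod1$. This is a copula-based chain with $f_\rho=0$. Direct integration gives $\E y_ty_{t-k}=M^2\varrho_k/3$ for $1\le k<t$, where
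\[
\varrho_k=1-6\cdot\frac{3k}{4t}\Big(1-\frac{3k}{4t}\Big)=-\frac18+\frac{27}8\Big(\frac kt-\frac13\Big)\Big(\frac kt-1\Big).
\]
The numbers $\varrho_k+\frac18$ are non-negative for $k\le t/3$ and non-positive for $k\ge t/3$. Their sum over $1\le k<t$ is $-\frac{9(t-1)}{16t}\le0$. Since $\gamma_{t-k}$ is non-decreasing in $k$, it follows that $\sum_k\gamma_{t-k}\varrho_k\le-\Gamma/8$.

The forecast is $f_t(x_t)=\sum_kc_ky_{t-k}$, with
\[
c_k=\tau\gamma_{t-k}\prod_{t-k<j<t}(1-\tau\gamma_j),\qquad\sum_k|c_k-\tau\gamma_{t-k}|\le(\tau\Gamma)^2=\frac1{256}.
\]
Therefore $\sum_kc_k\varrho_k\le-\frac1{128}+\frac1{256}=-\frac1{256}$, and
\[
\Delta_t\ge-2\,\E[f_t(x_t)y_t]\ge\frac{M^2}{384}.\qedhere
\]
\end{proof}

\section{Conclusion}
The last iterate of the online regularized algorithm satisfies an oracle inequality of i.i.d.\ type for its forecast loss along every strictly stationary sequence. Over this class, the capacity-independent minimax rate at horizon $m$ is $(m/t)^{\min\{2\nu/(2\nu+1),\,1/2\}}$, and the algorithm attains it. For one-step forecasts, dependence has no effect on the rate up to $\nu=\frac12$ and removes the benefit of any further smoothness. Mixing coefficients enter only when the forecast risk is converted into an error in $L^2(\mu)$. The regularization term is what makes these guarantees possible, since without it the algorithm has no uniform rate.

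\end{document}
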